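# How Long Does TD(λ) Follow Its Online Forward View?

Claude

*Autonomous unpublished manuscript*

## Abstract

TD(λ) with accumulating traces is commonly read as an approximation of the online λ-return algorithm. Van Seijen et al. (2016) justified this reading for a fixed time step and a step-size $\alpha$ tending to zero. We determine how accurate the approximation is over arbitrarily long runs with linear function approximation, without any statistical assumption. Over the first $T$ steps, the worst case of their relative error, under a quantitative form of their non-degeneracy condition, has exact order $\alpha\sqrt{1+\alpha T}$. Their theorem therefore holds uniformly over environments if and only if $T=o(\alpha^{-3})$. For any fixed finite set of feature vectors, the relative error is $O(\alpha)$ with no limit on $T$. With bounded rewards and features, the distance between the two weight vectors at time $t$ is at most of order $\gamma\lambda\alpha^{3/2}\sqrt t/((1-\gamma)(1-\gamma\lambda)^2)$ in every dimension. A four-state example attains this bound up to an absolute constant.

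## 1. Introduction

Eligibility traces allow a temporal-difference (TD) learner to pass each observation back to many earlier states with a single vector update. The resulting method, TD(λ) (Sutton, 1988), is usually explained through a forward view, in which each visited state is updated towards a λ-return. Van Seijen et al. (2016) studied an online form of this view, the online λ-return algorithm, which true online TD(λ) implements exactly. Their Theorem 1 relates its weights $\theta_t^\lambda$ to the weights $\theta_t^{td}$ of ordinary TD(λ). For every fixed $t$ at which the first-order term of $\theta^{td}_t-\theta_0$ in $\alpha$ is non-zero,

$$\frac{\|\theta_t^{td}-\theta_t^\lambda\|}{\|\theta_t^{td}-\theta_0\|}\to0\qquad\text{as }\alpha\to0. \tag{1}$$

With $t$ fixed, both weight vectors tend to $\theta_0$. Learning takes at least on the order of $1/\alpha$ steps, so (1) describes only the period before anything has been learned. A direct Gronwall estimate reaches little further, because it carries a factor exponential in $\alpha t$.

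In this article, we find the exact range of validity of (1). The limit is uniform over all environments for horizons $o(\alpha^{-3})$, and for no longer horizons. On a fixed finite state space it is uniform over all time. Our bounds hold on every trajectory, across episode boundaries, and without assumptions on mixing or on the feature covariance.

The proofs rest on one observation. True online TD(λ) can be written as ordinary TD(λ) with a small error in the credit given to each past state, and this error is controlled by recent TD errors *evaluated at the current weights*. The progress that the forward view makes on those TD errors then pays for its deviation from TD(λ).

Section 2 fixes the setting and Section 3 states the results. Section 4 gives matching examples. Section 5 discusses earlier work, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Background

Norms are Euclidean. Unless stated otherwise, $c$, $c_0$ and $C$ are positive absolute constants. We abbreviate $\beta:=\gamma\lambda$.

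### 2.1 Trajectories

A *trajectory* is any sequence of transitions $(\phi_t,R_{t+1},\phi'_t)$, $t\ge0$, with real rewards and feature vectors in $\mathbb R^n$ of norm at most 1. It may be divided into episodes. On the last transition of an episode $\phi'_t=0$, and otherwise $\phi'_t=\phi_{t+1}$. The TD error of a weight vector $u$ is

$$\delta_t(u):=R_{t+1}+\psi_t^\top u,\qquad \psi_t:=\gamma\phi'_t-\phi_t .$$

Both algorithms start from $\theta_0$ and see the same trajectory. Between episodes they keep their weights and reset their traces to zero. We write $B:=\sup_t|\delta_t(\theta_0)|$. For $\theta_0=0$, this is the bound on the rewards.

### 2.2 The Two Algorithms

Accumulate TD(λ) performs the updates

$$e_t=\beta e_{t-1}+\phi_t,\qquad \theta^{td}_{t+1}=\theta_t^{td}+\alpha\,\delta_t(\theta_t^{td})\,e_t. \tag{2}$$

Van Seijen et al. (2016, Appendix B) prove that the weights of the online λ-return algorithm satisfy the true online TD(λ) equations

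$$
\begin{aligned}
z_t&=\beta(I-\alpha\phi_t\phi_t^\top)z_{t-1}+\phi_t,\\
\theta^\lambda_{t+1}&=\theta^\lambda_t+\alpha\,\delta_t(\theta_t^\lambda)\,z_t+\alpha\eta_t(z_t-\phi_t).
\end{aligned}\tag{3}
$$

Here $z_t$ is the dutch trace and $\eta_t:=\phi_t^\top(\theta^\lambda_t-\theta^\lambda_{t-1})$, with $\eta_t:=0$ on the first step of an episode. We call $d_t:=\theta_t^\lambda-\theta_t^{td}$ the *gap*.

## 3. The Approximation over Long Horizons

In Sections 3.1–3.3 we assume $\gamma<1$ and

$$0<\alpha\le c_0(1-\gamma)(1-\gamma\lambda), \tag{4}$$

where $c_0\le1/4$ is a sufficiently small absolute constant. The three theorems are proved in Appendix B.

### 3.1 The Worst-Case Ratio

The denominator in (1) can vanish, so some non-degeneracy condition is needed. Fix $\omega\in(0,1/2]$. We call a time step $t\ge1$ *admissible* if

$$\|\theta_t^{td}-\theta_0\|\ge\omega\min\{1,\alpha t\}.$$

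Let $\Gamma(\alpha,T)$ be the supremum of the ratio in (1) over all dimensions, all initial weights and trajectories with $B\le1$, and all admissible $t\le T$.

**Theorem 1.** *Let $\gamma\lambda>0$.*

*(a) There are $K_1,K_2>0$, depending only on $\gamma,\lambda,\omega$, such that for all $\alpha$ satisfying (4) and all $T\ge2$,*

$$K_1\,\alpha\sqrt{1+\alpha T}\;\le\;\Gamma(\alpha,T)\;\le\;K_2\,\alpha\sqrt{1+\alpha T}.$$

*In particular, as $\alpha\to0$, $\Gamma(\alpha,T_\alpha)\to0$ if and only if $\alpha^3T_\alpha\to0$.*

*(b) If $B\le1$ and the feature vectors belong to a finite set $\mathcal F$, the ratio is at most $K_3\alpha$ at every admissible time step. The constant $K_3$ depends only on $\gamma,\lambda,\omega,\mathcal F$.*

### 3.2 Arbitrary Features

The bounds behind Theorem 1 need no non-degeneracy condition. They are governed by the quantity

$$\varepsilon:=\frac{\gamma\lambda\,\alpha}{(1-\gamma)^{1/2}(1-\gamma\lambda)^{3/2}}.$$

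**Theorem 2.** *For every trajectory, every $t$ and every $u\in\mathbb R^n$,*

$$\|d_t\|^2+\frac{\alpha(1-\gamma)}{1-\gamma\lambda}\sum_{s<t}(\phi_s^\top d_s)^2\le C\varepsilon^2\Big(\|u-\theta_0\|^2+\frac{\alpha}{(1-\gamma)(1-\gamma\lambda)}\sum_{s<t}\delta_s(u)^2\Big).$$

The choice $u=\theta_0$ gives

$$\|d_t\|\le \frac{C\gamma\lambda\,\alpha^{3/2}\sqrt t}{(1-\gamma)(1-\gamma\lambda)^2}\,B. \tag{5}$$

It also shows that the root-mean-square difference between the two algorithms' *predictions* is at most $C\varepsilon B/(1-\gamma)$ over every horizon. If some $\theta_*$ has zero TD error on all transitions, the choice $u=\theta_*$ gives

$$\sup_t\|d_t\|\le C\varepsilon\|\theta_*-\theta_0\|. \tag{6}$$

### 3.3 Finitely Many States

Let $\mathcal F$ be a finite set of feature vectors, not all zero. A *flat* is a subspace spanned by a subset of $\mathcal F$, including $\{0\}$. The *separation* $\sigma\in(0,1]$ of $\mathcal F$ is the smallest distance from a vector in $\mathcal F$ to a flat that does not contain it.

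**Theorem 3.** *For every trajectory with feature vectors in $\mathcal F$, and every $t$,*

$$\|d_t\|\le \varepsilon B\Big(\frac{C}{(1-\gamma)\sigma}\Big)^{n}\min\{1,\alpha t\}.$$

The states may be visited in any order. For example, they may be generated by a policy that keeps changing.

### 3.4 Undiscounted Tasks

Suppose that $\gamma=1$ and that no episode has more than $L$ steps, with $L\ge2$. Then Theorems 1–3 remain true if every factor $1-\gamma$ and $1-\gamma\lambda$ in this section is replaced by 1 and the constants may depend on $L$. The proofs cover both cases.

This recovers (1) for every $\gamma\le1$. For fixed $t$, end the trajectory one step after $t$ and rescale so that $\|\phi_s\|\le1$ and $B\le1$. If $\theta_t^{td}-\theta_0=\alpha\Delta+O(\alpha^2)$ with $\Delta\ne0$, then $t$ is admissible for all small $\alpha$ once $\omega<\|\Delta\|/t$. If $\gamma\lambda=0$, the two algorithms coincide.

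## 4. When Is the Gap as Large as the Bounds Allow?

In this section $\gamma\lambda>0$ and $\alpha\le1/4$.

### 4.1 A One-Feature Example

A *repeat episode* has two steps, feature value 1 at both, and zero rewards. By (2) and (3), it multiplies $\theta^{td}$ and $\theta^\lambda$ respectively by

$$\rho=(1-\alpha(1-\gamma))(1-\alpha(1+\beta))\in[1-2\alpha,\,1-\alpha],\qquad \tilde\rho=\rho+\alpha^2\gamma\beta<1.$$

For $k=\lceil1/\alpha\rceil$ it follows that

$$\tilde\rho^k-\rho^k\ge k\rho^{k-1}\alpha^2\gamma\beta\ge\alpha\gamma\beta/16. \tag{7}$$

**Proposition 1.** *For $T\ge2$, $\Gamma(\alpha,T)\ge c\gamma^2\lambda\,\alpha\sqrt{1+\alpha T}$. One feature and episodes of at most two steps suffice.*

*Proof.* If $T<8/\alpha$, take $\theta_0=1$ and one repeat episode. Then $B=1$, the time step $t=2$ is admissible, and the ratio is at least $\alpha\gamma\beta/2$.

Otherwise put $\sigma^2=8/(\alpha T)$, $m=\lceil1/(\alpha\sigma^2)\rceil$ and $p=(1-\alpha\sigma^2)^m\in[1/5,1/2]$. Start from $\theta_0=0$ and run three phases.

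1. Run $m$ one-step episodes with feature $\sigma$ and reward 1. Both weights become $x=(1-p)/\sigma\ge1/(2\sigma)$.
2. Run $k$ repeat episodes. Now $\theta^{td}=\rho^kx$, and by (7) the gap is at least $\alpha\gamma\beta x/16$.
3. Run $m$ one-step episodes with feature $\sigma$ and reward $R=1/(2x)-p\rho^k\in[-1,1]$. This multiplies the gap by $p$ and leaves $\theta^{td}=p\rho^kx+Rx=1/2$.

The final time step is $2m+2k\le T$, and it is admissible. Its ratio is at least $\alpha\gamma\beta/(80\sigma)$. ∎

### 4.2 A Chain of Features

The next example shows that, for $\lambda<1$, the order $\alpha\sigma^{-n}$ in Theorem 3 is exact. Write $\chi_1,\dots,\chi_n$ for the standard basis vectors.

**Proposition 2.** *Let $\lambda<1$ and $0<\sigma\le1$. The set $\mathcal F=\{\chi_j,\sigma\chi_j:j\le n\}$ has separation $\sigma$, and some trajectory over it with $\theta_0=0$ and $B=1$ has*

$$\sup_t\|d_t\|\ge\frac{\gamma^2\lambda\,\alpha}{32}\Big(\frac{\gamma(1-\lambda)}{2\sigma}\Big)^n .$$

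*Proof.* The flats are the coordinate subspaces, which gives the separation. An episode of type 1 has one step, with feature vector $\sigma\chi_1$ and reward 1. An episode of type $j+1$ has feature vectors $\sigma\chi_{j+1},\chi_j$ and zero rewards. It changes the $(j+1)$-th weight of accumulate TD(λ) according to

$$x_{j+1}\leftarrow(1-\alpha\sigma^2)x_{j+1}+\alpha\sigma\gamma(1-\lambda)x_j .$$

Let $X_j=(\gamma(1-\lambda)/(2\sigma))^j$. We claim that, from any weights, finitely many episodes of types at most $j$ achieve $x_j\ge X_j$. For $j=1$, repeating type 1 drives $x_1$ to $1/\sigma>X_1$. For the induction step, alternate between restoring $x_j\ge X_j$, which leaves $x_{j+1}$ unchanged, and one episode of type $j+1$. Then $\liminf x_{j+1}\ge2X_{j+1}$, which proves the claim.

Once $x_n\ge X_n$, run $k$ repeat episodes on $\chi_n$. The $n$-th coordinate of the gap changes from some value $g$ to $\tilde\rho^kg+(\tilde\rho^k-\rho^k)x_n$. By (7), one of these two numbers has magnitude at least $\alpha\gamma\beta X_n/32$. ∎

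### 4.3 A Four-State Example

The dependence on $\gamma$ and $\lambda$ in (5) and (6) is also exact, even on a deterministic cycle. The proof is in Appendix C.

**Proposition 3.** *For every $\gamma\in(0,1)$ and $\lambda\in(0,1]$ there are $\tau>0$ and a four-state cycle with three features, unit rewards and a weight vector $\theta_*$ of zero TD error, such that the following holds. For $\theta_0=0$, all sufficiently small $\alpha$, and $t=4\lfloor\tau/(4\alpha)\rfloor$,*

$$\|d_t\|\ge\frac{c\,\gamma\lambda\,\alpha^{3/2}\sqrt t}{(1-\gamma)(1-\gamma\lambda)^2}\qquad\text{and}\qquad\|d_t\|\ge c\,\varepsilon\|\theta_*\|.$$

### 4.4 A One-State Example

Without discounting, some restriction on the episode length is necessary.

**Proposition 4.** *Let $\gamma=1$. On a single state with feature 1, reward 1 and no termination, $|d_t|\to\infty$.*

*Proof.* All TD errors equal 1. The increments of $\theta^{td}$ tend to $\alpha/(1-\lambda)$, read as $\infty$ if $\lambda=1$. The increments of $\theta^\lambda$ satisfy $\Delta_t=\alpha z_t+\alpha(z_t-1)\Delta_{t-1}$, where $z_t\to1/(1-\lambda+\alpha\lambda)$ and $0\le\alpha(z_t-1)\le1-\alpha$. They therefore tend to the smaller number $\alpha/(1-\lambda+\alpha^2\lambda)$. ∎

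## 5. Related Work

### 5.1 Forward and Backward Views

The classical comparison of TD(λ) with its forward view concerns the end of an episode (Bertsekas and Tsitsiklis, 1996). Van Seijen and Sutton (2014) introduced true online TD(λ), and van Seijen et al. (2016) proved (1). The closest later result that we know is due to van Seijen (2016), who extends (1) to continuously differentiable non-linear approximators, again for fixed $t$. Our results are restricted to the linear case.

### 5.2 Stochastic Approximation

Bhandari et al. (2018) and Srikant and Ying (2019) bound the mean squared distance between TD iterates and their fixed point under ergodic sampling. At constant step-size these bounds give distances of order $\sqrt\alpha$, up to logarithms, so a triangle inequality through the fixed point cannot yield a gap of order $\alpha$. Huo et al. (2022) identify a bias of order $\alpha$ in the stationary mean of linear stochastic approximation. None of these results compares the two views along a trajectory. Appendix C uses the standard method of averaging (Benveniste et al., 1990).

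### 5.3 Arguments for Arbitrary Sequences

Measuring progress by the squared distance to a comparison vector is a standard device of worst-case analysis (Cesa-Bianchi et al., 1996). Schapire and Warmuth (1996) used it for a variant of TD(λ), and Li (2008) compared TD(0) with residual gradient in this framework. The form of Theorem 2 comes from that work, which bounds the loss of a single learner.

The proof of Theorem 3 works through spanned subspaces, with thresholds that grow with their dimension. This idea comes from the boundedness theorems for the perceptron (Block and Levin, 1970) and for successive projections (Aharoni et al., 1984; Bárány et al., 1991; Meshulam, 1996). We apply it to the forward view and the rescaled gap jointly, in a norm that changes with the trace.

## 6. Conclusions

In the worst case, accumulate TD(λ) follows its online forward view for $o(\alpha^{-3})$ steps and no longer. On a fixed finite state space, the two stay within $O(\alpha)$ of each other forever. For arbitrary features, their predictions agree to order $O(\alpha)$ in root mean square over every horizon. We have not optimized the step-size range (4) or the dependence on $1-\gamma$ in Theorem 3.

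## Appendix A. An Energy Inequality for the Gap

If $\beta=0$ the gap is zero, so assume $\beta>0$ and put $b=\max\{\beta,1/2\}$.

- If $\gamma<1$, let $H=1/(1-b)$ and $\nu=1-\gamma$. Note that $1\le(1-\beta)H\le2$.
- If $\gamma=1$, let $H=L+1$ and $\nu=1/H$.

We write $X\lesssim Y$ for $X\le CY$, where $C$ is absolute in the first case and depends only on $L$ in the second. Put $\kappa=\alpha H^{3/2}\nu^{-1/2}$, so that $\beta\kappa$ and $\varepsilon$ agree up to constant factors. Since $\nu H\le2$,

$$\alpha H\le\alpha H^2\lesssim\kappa\lesssim\alpha H/\nu\lesssim c_0. \tag{8}$$

All these quantities can thus be made as small as needed through the choice of $c_0$.

Within an episode we number the steps from 0. Sums over $k$ run over $0\le k\le t$, and $\sum_kb^{t-k}\le H$. If the episode terminates at time $t_*$, we set $\phi_{t_*}=0$ and $e_{t_*}=\beta e_{t_*-1}$. Define

$$E_t(u)=\sum_k2^{k-t}\delta_k(u)^2,\quad Y_t(x)=\sum_k2^{k-t}(\psi_k^\top x)^2,\quad W_t(x)=\sum_kb^{t-k}(\phi_k^\top x)^2,$$

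with $Y_{-1}=W_{-1}=0$. We identify quadratic forms with their symmetric matrices.

**Lemma 1.** *We have $\theta^\lambda_{t+1}=\theta_t^\lambda+\alpha\delta_t(\theta_t^\lambda)e_t+\alpha f_t$, where*

$$f_t=\sum_kb^{t-k}r_{t,k}\phi_k,\qquad r_{t,k}^2\lesssim\alpha^2\beta^2H^2E_t(\theta_t^\lambda).$$

*Consequently $d_{t+1}=d_t+\alpha(\psi_t^\top d_t)e_t+\alpha f_t$.*

*Proof.* Drop the superscript $\lambda$. Because $\|I-\alpha\phi_t\phi_t^\top\|\le1$, both $z_t$ and $z_t-\phi_t$ have norm at most $H$. Put $p_k=\alpha\beta z_{k-1}^\top\phi_k$. Then $|p_k|\le\alpha\beta H$ and $z_t=\sum_k\beta^{t-k}(1-p_k)\phi_k$, so (3) gives

$$f_t=\beta\eta_te_{t-1}-(\delta_t(\theta_t)+\eta_t)\sum_k\beta^{t-k}p_k\phi_k. \tag{9}$$

Since $\beta\le b$, and $\beta^j\le2\beta b^j$ for $j\ge1$, this has the stated form with

$$|r_{t,k}|\le2\beta|\eta_t|+\alpha\beta H(|\delta_t(\theta_t)|+|\eta_t|).$$

It remains to bound $\eta_t$. Let $\ell_j=\|\theta_{j+1}-\theta_j\|$ and $\ell_{-1}=0$. For $j<t$, (3) and $\|\psi_j\|\le2$ imply

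$$\ell_j\le\alpha H\Big(|\delta_j(\theta_t)|+2\sum_{i=j}^{t-1}\ell_i+\ell_{j-1}\Big).$$

Multiply by $2^{j-t}$ and sum over $j<t$. For $S=\sum_{j<t}2^{j-t}\ell_j$, Cauchy–Schwarz yields $S\le\alpha H(E_t(\theta_t)^{1/2}+6S)$. With $\alpha H\le1/12$, we obtain $|\eta_t|\le\ell_{t-1}\le2S\le4\alpha HE_t(\theta_t)^{1/2}$. ∎

**Lemma 2.** *There are quadratic forms $Q_t$ and $D_t$ such that, for all $x$:*

1. $2(\psi_t^\top x)(e_t^\top x)=Q_{t+1}(x)-Q_t(x)-D_t(x)$;
2. $Y_t(x)+\nu W_t(x)+\nu H(\phi_t^\top x)^2\lesssim D_t(x)$;
3. $\|Q_t\|\lesssim H$ *and* $\|Q_tx\|^2+\|Q_{t+1}x\|^2\lesssim(H/\nu)D_t(x)$;
4. $Q_0\succeq0$ *and* $Q_{t_*}\preceq0$.

*Proof.* Write $s_j=e_j^\top x$. Then

$$
\begin{aligned}
\phi_t^\top x&=(1-\beta)s_t+\beta(s_t-s_{t-1}),\\
\psi_t^\top x&=\gamma(s_{t+1}-s_t)-\beta(s_t-s_{t-1})-(1-\gamma)(1-\beta)s_t.
\end{aligned}\tag{10}
$$

Define $P_t=\gamma s_t^2-\beta s_{t-1}^2$ and

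$$D_t^0=2(1-\gamma)(1-\beta)s_t^2+\beta(s_t-s_{t-1})^2+\gamma(s_{t+1}-s_t)^2.$$

Multiplying the second line of (10) by $2s_t$ gives $2(\psi_t^\top x)s_t=P_{t+1}-P_t-D^0_t$. Cauchy–Schwarz gives $(\psi_t^\top x)^2\le2D_t^0$. Also $P_0=\gamma s_0^2$ and $P_{t_*}=\beta(\gamma\beta-1)s_{t_*-1}^2\le0$. As matrices,

$$
\begin{aligned}
P_tx&=s_t\big(\phi_t-(1-\gamma)e_t\big)+\beta(s_t-s_{t-1})e_{t-1},\\
P_{t+1}x&=s_t\big(\phi_{t+1}-(1-\gamma)e_{t+1}\big)+\gamma(s_{t+1}-s_t)e_{t+1}.
\end{aligned}
$$

We have $\|e_j\|\le H$, $(1-\gamma)\|e_j\|\le1$ and $\|e_j-e_{j-1}\|\le2$. Hence

$$\|P_t\|\lesssim H,\qquad\|P_tx\|^2+\|P_{t+1}x\|^2\lesssim s_t^2+H^2D_t^0. \tag{11}$$

*Case $\gamma<1$.* By (10) and Cauchy–Schwarz, $\nu H(\phi_t^\top x)^2\le3D_t^0$. Put $Z_t=Y_{t-1}+\nu(H-1)W_{t-1}$. Since $H-1=bH$,

$$Z_{t+1}-Z_t=2(\psi_t^\top x)^2-Y_t+\nu H(\phi_t^\top x)^2-\nu W_t\le7D_t^0-Y_t-\nu W_t.$$

Take $Q_t=P_t-Z_t/8$ and $D_t=D_t^0-(Z_{t+1}-Z_t)/8$. Then $D_t\ge(D_t^0+Y_t+\nu W_t)/8$, and properties 1, 2 and 4 follow.

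For property 3, note that $s_t^2\le(H/\nu)D_t^0$ and $H^2\le2H/\nu$ in (11). Each $Z\in\{Z_t,Z_{t+1}\}$ is positive semidefinite, with $\|Z\|\lesssim H$ and $Z(x)\lesssim Y_t+\nu HW_t\lesssim HD_t$. Therefore $\|Zx\|^2\le\|Z\|Z(x)\lesssim H^2D_t$.

*Case $\gamma=1$.* Put $Z_t=s_t^2+Y_{t-1}+W_{t-1}$. Both $s_{t+1}^2$ and $(\phi_t^\top x)^2$ are at most $2s_t^2+2D_t^0$, so $Z_{t+1}\le6(Z_t+D^0_t)$. Take $Q_t=P_t-12^{-t}Z_t$ and

$$D_t=D_t^0+12^{-t}Z_t-12^{-t-1}Z_{t+1}\ge\tfrac12\,12^{-t}(D_t^0+Z_t).$$

Property 1 holds by construction, $Q_0=0$, and $Q_{t_*}\preceq0$. Since $t\le L$, we have $D_t^0+Z_t+Z_{t+1}\lesssim D_t$ and $\|Z_t\|\lesssim1$. With (11), this gives properties 2 and 3. ∎

Define the *energy* $V_t(x)=\|x\|^2-\alpha Q_t(x)$. By (8), $\frac12\|x\|^2\le V_t(x)\le2\|x\|^2$. By property 4, the energy is at least $\|x\|^2$ at the end of an episode and at most $\|x\|^2$ at the start of the next. The next two lemmas therefore remain valid across episode boundaries.

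**Lemma 3.** *If $x'=x+\alpha(\psi_t^\top x)e_t+\alpha\sum_kb^{t-k}r_k\phi_k$ for real numbers $r_k$, then*

$$V_{t+1}(x')\le V_t(x)-\frac\alpha2D_t(x)+\frac{C\alpha}{\nu}\sum_kb^{t-k}r_k^2.$$

*Proof.* Write $f=\sum_kb^{t-k}r_k\phi_k$, $h=(\psi_t^\top x)e_t+f$, $D=D_t(x)$ and $G=\nu^{-1}\sum_kb^{t-k}r_k^2$. By property 1,

$$V_{t+1}(x')-V_t(x)=-\alpha D+2\alpha f^\top x-2\alpha^2h^\top Q_{t+1}x+\alpha^2V_{t+1}(h).$$

Cauchy–Schwarz and property 2 give $2|f^\top x|\le2(G\nu W_t(x))^{1/2}\le D/4+CG$. They also give $\|f\|^2\le\nu HG$ and $\|h\|^2\lesssim H^2(D+G)$. By property 3 and (8), the last two terms are at most $C\alpha\kappa(D+G)$ in total. Choose $c_0$ so that $C\kappa\le1/4$. ∎

We now couple the forward view to the gap. Let $\bar\varepsilon=N\beta\kappa$, where the constant $N\ge1$ is fixed in the next proof. Afterwards $c_0$ is reduced so that $\bar\varepsilon\le1$. Consider the pair

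$$x_t=(x_t^1,x_t^2):=(\theta_t^\lambda-\theta_0,\;d_t/\bar\varepsilon),\qquad x_0=0.$$

Quadratic forms act on pairs by summing over the two components. For a subspace $U\subseteq\mathbb R^n$, let $m_t(U)=\sum_{k:\,\phi_k\notin U}b^{t-k}\le H$.

**Lemma 4.** *For every subspace $U$ and every pair $u=(u^1,u^2)$, there is $w\in U\times U$ such that, with $y=x_t-u$,*

$$V_{t+1}(x_{t+1}-u-w)\le V_t(y)-\frac\alpha4D_t(y)+\frac{C\alpha}{\nu}m_t(U)\Big(E_t(\theta_0+u^1)+\|u^2\|^2\Big).$$

*Proof.* By Lemma 1, $x^i_{t+1}-u^i=y^i+\alpha(\psi_t^\top y^i)e_t+\alpha\sum_kb^{t-k}r^i_k\phi_k$, where

$$r_k^1=(\beta/b)^{t-k}\delta_t(\theta_0+u^1)+r_{t,k},\qquad r_k^2=(\beta/b)^{t-k}\psi_t^\top u^2+r_{t,k}/\bar\varepsilon .$$

Let $w^i=\alpha\sum_{k:\,\phi_k\in U}b^{t-k}r_k^i\phi_k$, and apply Lemma 3 to each component with the remaining terms.

Lemma 1 gives $(r_{t,k}/\bar\varepsilon)^2\lesssim\nu E_t(\theta_t^\lambda)/(N^2H)$. Moreover, $E_t(\theta_t^\lambda)\le2Y_t(y^1)+2E_t(\theta_0+u^1)$. Thus, for $i=1,2$,

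$$(r_k^i)^2\lesssim\frac{\nu}{N^2H}D_t(y^1)+E_t(\theta_0+u^1)+\|u^2\|^2.$$

The first term contributes at most $C\alpha N^{-2}D_t(y^1)$ in total. For a large enough constant $N$, this is at most $\alpha D_t(y)/4$. ∎

## Appendix B. Proofs of Theorems 1–3

**Proof of Theorem 2.** Apply Lemma 4 with $U=\{0\}$ and the pair $(u-\theta_0,0)$, and sum over time. We have $\sum_{s<t}E_s(u)\le2\sum_{s<t}\delta_s(u)^2$. With property 2 of Lemma 2, this gives

$$\|\theta_t^\lambda-u\|^2+\frac1{\bar\varepsilon^2}\Big(\|d_t\|^2+\alpha\nu H\sum_{s<t}(\phi_s^\top d_s)^2\Big)\lesssim\|u-\theta_0\|^2+\frac{\alpha H}{\nu}\sum_{s<t}\delta_s(u)^2. \tag{12}$$

Since $\bar\varepsilon\lesssim\varepsilon$, the theorem follows. ∎

For short horizons we need one more estimate. Lemma 1, Lemma 3 with $r_k=0$, and the triangle inequality give $V_{t+1}(d_{t+1})^{1/2}\le V_t(d_t)^{1/2}+\sqrt2\alpha\|f_t\|$. By Lemma 1 and (8), $\|f_t\|\lesssim\varepsilon(B+\|\theta^\lambda_t-\theta_0\|)$. Therefore

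$$\|d_t\|\lesssim\varepsilon\,\alpha t\,\Big(B+\max_{s<t}\|\theta_s^\lambda-\theta_0\|\Big). \tag{13}$$

**Proof of Theorem 3.** We may assume $0<B<\infty$. Let $\Lambda=C_*/(\nu\sigma)^2$, with $C_*\ge4$ chosen below, and let $h_j=B^2\Lambda^j$. For each flat $U$ define

$$\Psi_t(U)=\min_{u\in U\times U}V_t(x_t-u)+h_{\dim U},\qquad\Psi_t=\max_U\Psi_t(U).$$

We show that $\Psi_{t+1}(U)\le\Psi_t$ for every flat $U$.

Let $j=\dim U$, let $u$ be the minimizer at time $t$, and put $y=x_t-u$ and $\zeta=\Psi_t-\Psi_t(U)\ge0$. Comparison with the flat $\{0\}$ gives $V_t(x_t)\le\Psi_t$. By Pythagoras for the inner product of $V_t$,

$$V_t(u)=V_t(x_t)-V_t(y)\le h_j+\zeta .$$

Hence $E_t(\theta_0+u^1)+\|u^2\|^2\lesssim h_j+\zeta$. Lemma 4 now gives, for a constant $C_1$,

$$\Psi_{t+1}(U)\le\Psi_t-\zeta-\frac\alpha4D_t(y)+\frac{C_1\alpha}{\nu}m_t(U)(h_j+\zeta). \tag{14}$$

By (8), we may assume $C_1\alpha H/\nu\le1/2$. This settles the case $\zeta\ge h_j$.

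Suppose $\zeta<h_j$. Take $\phi\in\mathcal F\setminus U$ and let $U'=U+\mathbb R\phi$. Let $\phi^\perp$ be the component of $\phi$ that is $V_t$-orthogonal to $U$, so $V_t(\phi^\perp)\ge\sigma^2/2$. Each $y^i$ is $V_t$-orthogonal to $U$. Replacing $U$ by $U'$ therefore lowers the minimum by

$$\sum_{i=1,2}\frac{(\phi^\top y^i-\alpha\phi^\top Q_ty^i)^2}{V_t(\phi^\perp)}.$$

Since $\Psi_t(U')\le\Psi_t(U)+\zeta$, this amount is at least $h_{j+1}-h_j-\zeta\ge h_{j+1}/2$. By property 3 of Lemma 2,

$$\sigma^2h_{j+1}\lesssim\sum_{i=1,2}(\phi^\top y^i)^2+\frac{\alpha^2H}{\nu}D_t(y).$$

Apply this to each $\phi_k\notin U$, multiply by $\nu b^{t-k}$, and sum over these $k$:

$$\nu\sigma^2\Lambda h_j\,m_t(U)\lesssim\nu W_t(y)+\alpha^2H^2D_t(y)\lesssim D_t(y).$$

The last term of (14) is thus at most $C\alpha D_t(y)/C_*$. For large $C_*$ this is at most $\alpha D_t(y)/4$, and again $\Psi_{t+1}(U)\le\Psi_t$.

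It follows that $V_t(x_t)\le\Psi_0\le B^2\Lambda^n$ for all $t$. The second component of $x_t$ gives $\|d_t\|\lesssim\varepsilon B\Lambda^{n/2}$. The first component, inserted in (13), gives $\|d_t\|\lesssim\varepsilon B\Lambda^{n/2}\alpha t$. ∎

**Proof of Theorem 1.** Here constants may depend on $\gamma$ and $\lambda$. If $\alpha t\ge1$, (5) gives $\|d_t\|=O(\alpha\sqrt{\alpha t})$. If $\alpha t\le1$, (12) with $u=\theta_0$ gives $\|\theta_s^\lambda-\theta_0\|=O(1)$ for $s\le t$, and (13) gives $\|d_t\|=O(\alpha^2t)$. Dividing by $\omega\min\{1,\alpha t\}$ proves the upper bound in (a). The lower bound is Proposition 1. Part (b) follows from Theorem 3 by the same division. ∎

## Appendix C. Proof of Proposition 3

In this appendix $H=1/(1-\beta)$, $\nu=1-\gamma$, $\mu=\nu H\le1$, and $i$ is the imaginary unit. For real sequences of period four, let $\langle v,y\rangle$ be the average of $v_ty_t$, and let $(Sv)_t=v_{t+1}$. Products of sequences are pointwise. Put

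$$K=(I-\beta S)^{-1},\qquad M=K(I-\gamma S).$$

The space $\mathcal X=\operatorname{span}\{1,\operatorname{Re}i^t,\operatorname{Im}i^t\}$ is invariant under $S$ and $S^\top$. On it, $M$ is normal with eigenvalues $\mu$ and $(1\mp\gamma i)/(1\mp\beta i)$. These have positive real parts, so the symmetric part of $M$ is positive definite.

**The features.** Choose $G\in\mathbb C$ with $|G|=\mu^{-1/2}$ and $\operatorname{Re}(G^2/(1+\gamma i))=0$. Define $X$ by $X\bar G=-2\pm i|G|$, with the sign fixed below, so that $|X|\le\sqrt5$. Let

$$g_t=1+\operatorname{Re}(Gi^t),\qquad\xi_t=\tfrac14\big(1+\operatorname{Re}(Xi^t)\big).$$

Then $\langle\xi,g\rangle=0$ and $\langle1,g\rangle=1$. Complete $\xi$ to a basis $\xi,\xi'$ of $g^\perp\cap\mathcal X$, and take $\phi_t=(\xi_t,\xi'_t,\sigma)$. We first scale $\xi'$ to be small, then take $\sigma>0$ small, and finally let $\alpha\to0$. In particular, $\|\phi_t\|\le1$.

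The map $(\Phi w)_t=\phi_t^\top w$ is a bijection from $\mathbb R^3$ to $\mathcal X$, and $\theta_*=\chi_3/(\sigma\nu)$ has zero TD error. Set

$$Z=\langle g,M^{-1}g\rangle=\frac1\mu\Big(1+\frac{1+\beta\gamma}{2(1+\gamma^2)}\Big)\in\Big[\frac1\mu,\frac3{2\mu}\Big],\qquad\tau=Z/\sigma^2.$$

**Small step-size.** Let $x_t=\theta_t^\lambda-\theta_*$ and $q_t=\beta e_{t-1}^\top\phi_t$. By (12), $x_t$ and $d_t/\alpha$ are bounded uniformly in $t$ and small $\alpha$. In (9) we have $p_k=\alpha q_k+O(\alpha^2)$ and $\beta\eta_t=\alpha q_t\psi_{t-1}^\top x_t+O(\alpha^2)$. Hence $f_t=\alpha F_tx_t+O(\alpha^2)$, with

$$F_t=q_te_{t-1}\psi_{t-1}^\top-\Big(\sum_k\beta^{t-k}q_k\phi_k\Big)\psi_t^\top .$$

The sequences $q_t$, $-e_t\psi_t^\top$ and $F_t$ approach sequences of period four at a geometric rate. From now on, $q$ denotes the limit of the first, and $A$ and $F$ denote the period averages of the other two limits.

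By Lemma 1, four steps of $(x_t,d_t/\alpha)$ form one Euler step of size $4\alpha$ for the system $\dot x=-Ax$, $\dot a=-Aa+Fx$. The local errors sum to $O(\alpha)$ over $t\le\tau/\alpha$. By Gronwall's inequality, at the time step in the proposition,

$$d_t/\alpha\to a(\tau)=-\int_0^\tau\exp(-(\tau-s)A)\,F\exp(-sA)\,\theta_*\,ds. \tag{15}$$

For $v=\Phi w$, $y=\Phi x$ and $\delta=-(I-\gamma S)y$, the averages are

$$w^\top Ax=\langle v,My\rangle,\qquad w^\top Fx=\langle K^\top v,\delta\,Sq\rangle-\langle qv,K\delta\rangle. \tag{16}$$

Define $r,\ell\in\mathbb R^3$ by $\Phi r=M^{-1}g$ and $\Phi\ell=M^{-\top}g$, and let $h=(I-\gamma S^\top)^{-1}g$. For $w=\ell$ and $x=r$, we have $K^\top v=h$, $v=h-\beta S^\top h$, $K\delta=-g$ and $\delta=\beta Sg-g$. The two terms carrying an explicit factor $\beta$ cancel in (16), leaving

$$J:=\ell^\top Fr=\langle hg,\,q-Sq\rangle .$$

The third feature adds only a constant to $q$, so $J$ does not depend on $\sigma$.

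**Small third feature.** In this paragraph, $O(\cdot)$ refers to $\sigma\to0$. By (16), $Ar=A^\top\ell=\sigma\chi_3$. Both $r$ and $\ell$ have third coordinate $Z/\sigma$, and their other coordinates do not depend on $\sigma$. Therefore

$$\varrho(s):=\exp(-sA)\frac Z\sigma\chi_3-\exp(-s/\tau)\,r$$

satisfies $\varrho(0)=O(1)$ and $\dot\varrho=-A\varrho+O(1/\tau)$. Since $\exp(-sA)$ is a contraction, $\varrho=O(1)$ on $[0,\tau]$. Integrating

$$\tfrac12\tfrac{d}{ds}\|\varrho\|^2=-\langle\Phi\varrho,M\Phi\varrho\rangle+O(1/\tau)$$

then gives $\int_0^\tau\|\Phi\varrho\|^2ds=O(1)$. The same holds with $A^\top,\ell$ in place of $A,r$.

By (16), $|w^\top Fx|=O(\|\Phi w\|\|\Phi x\|)$. Substituting in (15) and applying Cauchy–Schwarz to the error terms yields

$$\frac{|\chi_3^\top a(\tau)|}{\sqrt\tau}=\frac{\sigma}{\nu Z^2\sqrt\tau}\,\big|\exp(-1)\tau J+O(\sqrt\tau)\big|\;\longrightarrow\;\frac{\exp(-1)\,|J|}{\nu Z^{3/2}}. \tag{17}$$

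**The size of $J$.** We first evaluate $\langle hg,q-Sq\rangle$ with $\xi'=0$. We have $h_t=1/\nu+\operatorname{Re}(Gi^t/(1+\gamma i))$. By the choice of $G$, the product $hg$ has no component along $(-1)^t$. The sequence $q-Sq$ has no constant component. Only the frequency $i$ therefore contributes to $J$.

The components of $hg$ and $q$ at that frequency are $\operatorname{Re}(Gc_1i^t)$ and $\frac\beta{16}\operatorname{Re}(Xc_2i^t)$, where

$$c_1=\frac1\nu+\frac1{1+\gamma i},\qquad c_2=H-\frac i{1+\beta i}.$$

Thus $J=\frac\beta{32}\operatorname{Re}(X\bar Gc_3)$ with $c_3=(1-i)\bar c_1c_2$.

Write $\bar c_1=P+iP'$ and $c_2=U-iU'$. These four real numbers are non-negative, with $P-P'\ge1/\nu$ and $U\ge H/2$. Hence

$$|\operatorname{Im}c_3|=P(U+U')-P'(U-U')\ge(P-P')U\ge\frac H{2\nu}.$$

For one of the two signs in $X\bar G=-2\pm i|G|$, we have $|\operatorname{Re}(X\bar Gc_3)|\ge|G||\operatorname{Im}c_3|$. This gives $|J|\ge\beta H/(64\nu\sqrt\mu)$. By continuity, half of this bound holds for all sufficiently small $\xi'$.

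Since $Z\le3/(2\mu)$, (15) and (17) now give, for small $\sigma$ and then all small $\alpha$,

$$\|d_t\|\ge c\,\alpha\sqrt\tau\,\frac{\beta H\mu}{\nu^2}=c\,\alpha\sqrt\tau\,\frac{\beta H^2}{\nu}.$$

The first claim follows from $\tau\ge\alpha t$. The second follows from $\|\theta_*\|=\sqrt{\tau/Z}/\nu\le\sqrt{\tau H/\nu}$. ∎
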